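# Rollout-Trained Self-Conditioning Enables One-Layer Diffusion Models to Learn Dynamic-Programming and Determinantal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-conditioning feeds a generative model's previous prediction into its next step. A hand-built constant-depth model can use this channel as the tape of a Turing machine. However, a trained model is regressed on data, and the Bayes-optimal denoiser has no use for the channel. We study what self-conditioning achieves under regression. Our setting is a stochastic sampler trained with a stop-gradient loss along its whole chain of predictions, rather than with the usual two passes.

We prove that the backbone need not compute the Bayes denoiser. It only needs a *certificate*: a direction that points from any wrong guess toward the denoiser. For constant-depth majority circuits, certificates exist exactly when every inaccurate scratchpad can be improved in one call.

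We then show that one weight-tied lookup layer, wired from the instance and trained by stochastic gradient descent, learns in polynomial time to sample the following, with inverse-polynomial total variation error on average over instances:

- uniformly random shortest paths, from the paths alone;
- Gibbs distributions of acyclic, non-repeating dynamic programs, from complete derivations;
- weighted spanning trees and well-conditioned volume sampling, using auxiliary labels computed from each sample.

The same method learns every finite-valued constraint problem that is not NP-hard, on instances with a unique optimum.

## 1 Introduction

Diffusion and flow models are increasingly used to generate structured objects such as routes, labelings and solved puzzles. Their backbones are shallow, so any deep computation has to take place across sampling steps. Zhang et al. (2026) show that bounded, Lipschitz vanilla flows gain no depth from additional steps. They also show that *self-conditioning* (Chen et al., 2022) lets an $\mathsf{AC}^0$ backbone decide $\mathsf{PSPACE/poly}$.

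However, their construction stores an arbitrary tape in the fed-back prediction. Training pushes that prediction toward the posterior mean of the data, and no gradient rewards it for helping a later step. Their theorem also concerns decisions, whereas a generative model has to reproduce a distribution. This leaves open which distributions self-conditioning allows a shallow model to learn.

Our starting point is that **a posterior mean can be hard to compute and easy to correct**. Computing the marginals of a random shortest path requires global information about the graph. A wrong guess of those marginals, however, violates local conditions, and the violations show how to move it. Regression is at least as good as this correction whenever the backbone can express it. Meanwhile, the posterior mean is a martingale whose total squared movement is bounded, so one correction per sampling step is enough to follow it.

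We prove the following results for a stochastic sampler and stop-gradient training on full rollouts (§2.2).

- **A sampling guarantee for self-conditioning.** If the backbone class contains a certificate step, every model that is nearly optimal on its own rollouts samples the data distribution accurately (§3.1). We assume neither that the model is Lipschitz nor that the class contains an accurate denoiser.
- **Dynamic programs and determinants.** We construct one-layer certificates for these two classical sources of exact counting, under the conditions of Theorem 2. Stochastic gradient descent (SGD) therefore learns to sample them in polynomial time (§3.2). The determinantal case rests on an error bound that holds uniformly over all posterior weights.
- **A dichotomy for local optimization.** Every finite-valued constraint language is either NP-hard or learned by one layer from instances with a unique optimum, with no intermediate supervision (§3.3).
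- **A converse.** For $\mathsf{TC}^0$ backbones, certificates are also necessary for every inaccurate scratchpad to be improvable. In particular, a decision task without auxiliary labels has this property only if it is already easy on average for $\mathsf{TC}^0$ (§3.4).

## 2 Preliminaries

We recall the denoising problem (§2.1) and then specify the sampler, loss and architecture (§2.2).

### 2.1 Background

**Tasks.** For each problem size $m$, a *task* is a distribution of pairs $(w,\Phi)$. The context $w$ has $\mathrm{poly}(m)$ bits, and $\Phi\in[0,1]^N$ with $N=\mathrm{poly}(m)$. We write $v^\circ$ for the first $n$ coordinates of $v\in\mathbb R^N$. The object to be generated is $X=\Phi^\circ\in\{0,1\}^n$. Any remaining coordinates are *auxiliary labels*, which serve only as regression targets. Unmarked norms are Euclidean.

**Denoising.** Let $y(s)=sX+W(s)$, where $W$ is a standard Brownian motion. For $s=t^2/(1-t)^2$, the vector $y(s)/(s+\sqrt s)$ has the law of the flow-matching interpolant $tX+(1-t)\epsilon$ with Gaussian $\epsilon$. Given the observations up to level $s$, the posterior is the prior reweighted by

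$$e^{\langle a,X\rangle},\qquad a:=y(s)-\tfrac s2\mathbf 1 .\tag{1}$$

We call $a$ the *tilt*. The *Bayes denoiser* $\mu(s):=\mathbb E[\Phi\mid w,y(s)]$ is a martingale in $s$.

**Circuits.** All circuit classes are non-uniform. $\mathsf{TC}^0$ consists of polynomial-size, constant-depth majority circuits. It contains iterated addition, multiplication, and all tables indexed by $O(\log m)$ bits (Hesse et al., 2002).

### 2.2 Theoretical Setup and Notation

**Sampling.** Fix a horizon $S$, a step count $K$ and a precision $b$. Put $h=S/K$ and $s_k=kh$. Let $\Pi_b$ clip each coordinate to $[0,1]$ and round it to the nearest multiple of $2^{-b}$. A model $u$ has outputs in $\mathbb R^N$. Starting from $y_0=0$ and $z_0=0$, the sampler runs

$$z_{k+1}=\Pi_b\,u(w,k,y_k,z_k),\qquad y_{k+1}=y_k+h\,z_{k+1}^\circ+\sqrt h\,\xi_k ,\tag{2}$$

where the $\xi_k$ are independent standard Gaussians. It outputs $\mathbf 1\{y_K>S/2\}$, taken coordinatewise. We write $\mathrm{err}(u)$ for the total variation distance between this output and $X$, conditional on $w$ and averaged over $w$.

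**Training.** A *rollout* draws $(w,\Phi)$ and runs (2) with $X$ in place of $z^\circ_{k+1}$ in the update of $y$. Thus $y_k$ is noised data, and the scratchpad $z_k$ is the model's own previous prediction. For a second model $f$, let

$$\mathcal J(f;u):=\frac1K\sum_{k=0}^{K-1}\mathbb E\,\|f(w,k,y_k,z_k)-\Phi\|^2 ,$$

where $z_k$ is generated by $u$. Stop-gradient training differentiates only the first argument. We call $u$ *$\varepsilon$-stable* in a class if $\mathcal J(u;u)\le\mathcal J(f;u)+\varepsilon$ for every $f$ in that class.

**One-layer models.** The context specifies polynomially many *factors* $c$. Each factor has:

- a type $\tau_c$, from a set of polynomial size;
- a constant number of linear forms $L_cz$, with polynomially bounded integer coefficients;
- a tuple $a_c$ of constantly many coordinates of the tilt $y-\frac{s_k}2\mathbf 1$, clipped to $[-a_{\max},a_{\max}]$.

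The model is

$$u_\theta(w,k,y,z)=z+\sum_c L_c^{\top}\,\theta\big[\tau_c,\lfloor L_cz\rfloor_b,\lfloor a_c\rfloor_b\big],\tag{3}$$

where $\lfloor\cdot\rfloor_b$ rounds down to $b$ fractional bits. This is one round of message passing, with a trainable lookup table $\theta$ shared by all steps. For $b=O(\log m)$ and polynomial $a_{\max}$, the table has polynomial size. Our wirings are read directly from the context, so (3) is in $\mathsf{TC}^0$ once its entries are rounded.

We train by projected SGD from $\theta=0$, with one fresh rollout per update, and return a uniformly random iterate. A family of tasks is *learned by one layer* if, for every polynomial $p$, this procedure achieves $\mathbb E\,\mathrm{err}(u)\le1/p(m)$ using polynomially many steps, parameters, samples and arithmetic operations. The hyperparameters may depend on $p$ and on the family's size bounds, but not on the distribution of contexts.

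## 3 Self-Conditioning Learns What It Can Correct

We first reduce sampling to the existence of certificates (§3.1). We then construct certificates (§3.2, §3.3) and show in what sense they are necessary (§3.4).

### 3.1 Rollout Training Turns Certificates into Samplers

A map $D(w,y,z)\in\mathbb R^N$ is a *$(G,\delta)$-certificate at level $s$* if $\|D\|\le G$ and

$$\mathbb E\sup_{z\in[0,1]^N}\Big[\|\mu(s)^\circ-z^\circ\|^2-\big\langle D(w,y(s),z),\,\mu(s)-z\big\rangle\Big]\le\delta .\tag{4}$$

A certificate is an approximate separation oracle for the Bayes denoiser. It has to make progress only when the prediction of $X$ is wrong, so the auxiliary predictions need not converge.

**Theorem 1 (Sampling guarantee).** *Let $D_k$ be a $(G,\delta)$-certificate at level $s_k$ for each $k<K$. Let $0<\eta\le1$ and $f(w,k,y,z)=z+\eta D_k(w,y,z)$. Suppose that $\mathcal J(u;u)\le\mathcal J(f;u)+\varepsilon$ for a real number $\varepsilon$, and put*

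$$\mathcal E:=\delta+\frac{\eta G^2}{2}+\frac{\varepsilon+N2^{-b}+4N/K}{2\eta}.$$

*Then the rollouts of $u$ satisfy $\frac1K\sum_{k<K}\mathbb E\|z_{k+1}^\circ-\mu(s_k)^\circ\|^2\le\mathcal E$, and*

$$\mathrm{err}(u)\le\tfrac12\sqrt{S\mathcal E}+n\,e^{-S/8}.$$

The proof is in Appendix A.1. It uses the squared distance from the scratchpad to the Bayes denoiser as a potential. New observations raise this potential by at most $N/4$ in total, however large $K$ is. Each certificate step lowers it in proportion to the current error. The learner never has to know the certificate.

### 3.2 One Layer Learns Dynamic Programs and Determinants

A *dynamic program* consists of nodes, a root $v_0$, and $N$ rules. Each rule $e$ has a head node $\mathrm{hd}(e)$ and a set $\mathrm{ch}(e)$ of child nodes. A *derivation* from $v$ consists of a rule with head $v$ and a derivation from each child of that rule. We require the program to be acyclic and every node to head some rule. We also require it to be *non-repeating*, meaning that no derivation uses a node twice. Examples include the trellises of hidden Markov models, parse charts and alignment tables.

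Below, the context assigns a type to each rule or column $e$. The log-weight $\beta_e$ is an unknown function of that type, with $|\beta_e|\le\mathrm{poly}(m)$.

**Theorem 2 (Learning to sample).** *Each of the following families is learned by one layer.*

**(a) Dynamic programs.** *The context is a dynamic program. The vector $\Phi$ indicates the rules of a derivation from $v_0$, drawn with probability proportional to $e^{\langle\beta,\Phi\rangle}$. The first $n$ rules form $X$, and the others are auxiliary labels.*

**(b) Shortest paths.** *The context is a directed graph with a source and a distinct, reachable target. The vector $X=\Phi$ indicates the arcs of a uniformly random shortest path.*

**(c) Determinants.** *The context is a matrix $A\in\mathbb Z^{r\times n}$ of rank $r$ with polynomially bounded entries. The vector $X$ indicates a set of $r$ columns, drawn with probability proportional to $\det(A_X)^2e^{\langle\beta,X\rangle}$, and $\mathbb E\|A_X^{-1}\|_F^2\le\mathrm{poly}(m)$. The auxiliary labels encode the entries of $A_X^{-1}$, clipped at a polynomial level that depends on the desired accuracy.*

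The proof and the wirings are in Appendix B. The moment condition in (c) holds in two cases of interest.

- It holds for every $\beta$ when $A$ is totally unimodular. This includes weighted spanning trees, where the auxiliary labels are the tree paths to a root.
- It holds when $\beta=0$ and the least singular value of $A$ is at least $1/\mathrm{poly}(m)$. This is volume sampling.

Parts (a) and (b) use convex duality. The denoiser is the gradient of a log-partition function, which takes a deep recursion to compute. The conjugate function is a negative entropy, which is a sum of local terms. Its gradient, together with a penalty for infeasibility, is a certificate. In (b), **the model is shown no distances, search frontiers or path counts**.

Part (c) uses linear identities satisfied by the posterior mean of $A_X^{-1}$. The usual formula for this mean inverts a weighted matrix that can be very badly conditioned. We show by a trace identity that approximate solutions still determine the mean of $X$, with constants independent of the weights.

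### 3.3 One Layer Learns Every Tractable Finite-Valued Language

A *finite-valued language* $\Gamma$ is a fixed finite set of rational cost functions on a finite alphabet $\Sigma$. An instance is a sum of such functions applied to tuples of variables, with repeated terms allowed. Minimum cut and submodular image labeling are examples. In a *$\Gamma$-task*, the context is an instance with a unique minimizer, and $X=\Phi$ is the one-hot encoding of that minimizer.

Thapper and Živný (2016, Theorem 6) prove that either $\Gamma$ has a binary symmetric fractional polymorphism, defined in Appendix C, or minimizing its instances is NP-hard. We call $\Gamma$ *tractable* in the first case.

**Theorem 3 (Dichotomy).** *If $\Gamma$ is tractable, then $\Gamma$-tasks are learned by one layer, wired only from the scopes and names of the terms.*

*If $\Gamma$ is not tractable and contains an injective unary cost function, then no polynomial-time learner produces polynomial-size samplers with expected error at most $1/3$ on all $\Gamma$-tasks, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

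The proof is in Appendix C. A unique minimizer need not be the unique optimum of the linear relaxation, so a subgradient of the relaxation is not enough. The certificate adds a term that pulls the scratchpad toward a local rounding of itself.

### 3.4 Certificates Are Necessary for the Absence of Traps

Let $\mathcal C(d,q)$ be the set of majority circuits of depth at most $d$ and size at most $q$ with the following interface. They read $w,y,z$, with real inputs clipped to $[-q,q]$ and rounded down to $\lceil\log_2q\rceil$ fractional bits. They output a vector of that precision and of norm at most $q$.

A *state* at level $s$ is any $Z\in[0,1]^N$ that depends on $w$, $y(s)$ and independent randomness. We do not require that a shallow model can produce it. Informally, a trap is an inaccurate state that no single call improves.

Both of the following definitions begin with the same quantifiers: there is a depth $d$ such that, for every polynomial $p$, some polynomial $q$ satisfies the condition for all $m$ and all $s\le p(m)$.

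- A task is *certifiable* if $\mathcal C(d,q)$ contains a $(q,1/p)$-certificate at level $s$.
- A task is *trap-free* if every state with $\mathbb E\|Z^\circ-\mu(s)^\circ\|^2\ge1/p$ admits $f\in\mathcal C(d,q)$ with $\mathbb E\|f(w,y(s),Z)-\Phi\|^2\le\mathbb E\|Z-\Phi\|^2-1/q$.

**Theorem 4 (Characterization).** *A task is trap-free if and only if it is certifiable.*

*For such a task there is a depth $d$ with the following property. For every polynomial $p$, there are polynomially bounded $q,S,K,2^b,1/\varepsilon$ such that every $\varepsilon$-stable model, in the class using one circuit from $\mathcal C(d,q)$ per step, has error at most $1/p$.*

Stable models exist in this class: fit the steps by regression, one after another. The proof of Theorem 4 is a minimax argument (Appendix D.1).

The next result shows that both the structured target and the feedback channel matter.

**Proposition 1 (Limits).**

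*(a) If the decision task $\Phi=\mathbf 1\{w\in\mathcal L\}\cdot\mathbf 1$ is trap-free, then $\mathsf{TC}^0$ circuits decide $\mathcal L$ with any inverse-polynomial error under the context distribution.*

*(b) Assume $\mathsf{TC}^0\ne\mathsf{NC}^1$. There is a task in Theorem 2(a) such that, for any $S\ge1$ and $K$, every $\mathsf{TC}^0$ model that ignores $z$ has $\frac1K\sum_{k<K}\mathbb E\|u(w,k,y_k)^\circ-\mu(s_k)^\circ\|^2>10^{-4}/S$ for infinitely many $m$.*

The proof is in Appendix D.2. On the task in (b), self-conditioning brings this denoising error below $1/(Sp^2)$ for every polynomial $p$.

## 4 Related Work

**Depth of generative samplers.** Liu (2025), Liu et al. (2026) and Diaz Chao et al. (2026) bound the serial computation of accurate diffusion models. Zhang et al. (2026) give the expressivity separation that motivates this paper. Mei and Wu (2023) approximate denoisers of graphical models by unrolling variational inference inside a deep network. Here the variational iteration is spread over the sampling steps of a single layer, and we also analyze its training. McDonald and Bartlett (2026) note that carrying a prediction between steps breaks the Markov structure assumed in existing diffusion error bounds. Theorem 1 covers such samplers, using the standard Girsanov method (Chen et al., 2023) in its last step.

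**Learning from one's own predictions.** Rollout training and its analysis by online regret are due to Ross, Gordon and Bagnell (2011). Ross, Munoz, Hebert and Bagnell (2011) apply them to message passing. Xiong and De la Torre (2013) learn descent steps by regression on the solution. We claim no novelty for these ideas, which underlie Lemma 1.

Kearns et al. (2025) analyze chains of regressors that pass on predictions. For scalar targets, Ostrovsky (2012) and Globus-Harris et al. (2023) characterize when agreement or multicalibration forces accuracy. Theorem 4 is a vector-valued circuit analogue, proved by the minimax argument familiar from hard-core lemmas (Impagliazzo, 1995).

**Counting and optimization.** We use the Gibbs variational principle (Wainwright and Jordan, 2008) and the flow description of dynamic programs (Martin et al., 1990). Averaging $A_X^{-1}$ over a random basis goes back to Kirchhoff; see Avron and Boutsidis (2013) and Dereziński and Warmuth (2017). The rounding in Theorem 3 is that of Kolmogorov et al. (2015). Yau et al. (2023) show that graph networks can represent algorithms for convex relaxations, and Wittig et al. (2026) study which algorithms such networks can learn. To our knowledge, Theorem 2 is the first guarantee that gradient training of a constant-depth diffusion backbone learns to sample these families.

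## 5 Conclusion and Discussion

An accurate vanilla denoiser has to compute the posterior mean. With self-conditioning and rollout training, the backbone only has to correct it. This weaker requirement is met by one layer for the dynamic programs, determinantal distributions and optimization problems above. It also suggests what to carry between steps: predictions of enough statistics that a wrong prediction violates a locally checkable condition.

Our guarantees do not cover the two-pass loss or the deterministic Euler sampler of Zhang et al. (2026). The SGD results use hand-specified wirings and a layer that is linear in its parameters, and the polynomial bounds are large. Theorem 4 concerns all states, so a task with traps might still be learned from a particular initialization. Proposition 1(b) bounds denoising error and does not rule out every vanilla sampler.

## AI Disclosure

This paper was written by an AI system. It reports no experiments, and its proofs have not been independently checked.

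## A Proofs of the Training Guarantees

This appendix proves Theorem 1 and then reduces learning by one layer to the construction of a convex function.

### A.1 Proof of Theorem 1

Write $\mu_k=\mu(s_k)$. Along a rollout of $u$, put

$$e_k=\mathbb E\|z_k-\mu_k\|^2,\qquad e_k^\circ=\mathbb E\|z_k^\circ-\mu_k^\circ\|^2 .$$

Let $u_k$ and $f_k$ be the outputs of the two models at step $k$.

**The potential.** Both outputs are functions of $(w,y_0,\dots,y_k)$, and $\mu_k$ is the conditional mean of $\Phi$ given these variables. Subtracting the conditional variance from both sides of the hypothesis gives

$$\sum_{k<K}\mathbb E\|u_k-\mu_k\|^2\le\sum_{k<K}\mathbb E\|f_k-\mu_k\|^2+K\varepsilon .\tag{5}$$

The supremum in (4) is inside the expectation, so (4) applies to $z_k$. Expanding the square,

$$\mathbb E\|f_k-\mu_k\|^2\le e_k-2\eta(e_k^\circ-\delta)+\eta^2G^2.\tag{6}$$

Clipping does not increase the distance to $\mu_k$, and rounding increases its square by at most $N2^{-b}$. The martingale increment $\mu_{k+1}-\mu_k$ is orthogonal to $z_{k+1}-\mu_k$. Hence

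$$e_{k+1}\le\mathbb E\|u_k-\mu_k\|^2+N2^{-b}+\mathbb E\|\mu_{k+1}-\mu_k\|^2.\tag{7}$$

The last terms sum to $\mathbb E\|\mu_K-\mu_0\|^2\le N/4$. Sum (7) over $k$, apply (5) and (6), and use $e_0\le N$ and $e_K\ge0$. This gives

$$2\eta\sum_{k<K}e_k^\circ\le\tfrac54N+K\big(2\eta\delta+\eta^2G^2+\varepsilon+N2^{-b}\big).$$

Since $e^\circ_K\le N$ and $\eta\le1$, it follows that $\frac1K\sum_{k=1}^Ke_k^\circ\le\mathcal E$.

For $s\in[s_k,s_{k+1}]$, conditional Jensen gives

$$\mathbb E\|z_{k+1}^\circ-\mu(s)^\circ\|^2\le e_{k+1}^\circ .\tag{8}$$

Taking $s=s_k$ proves the first claim.

**The sampler.** In its own filtration, enlarged by $w$, the data process is a Brownian motion with drift $\mu(s)^\circ$. The sampler observes, at the times $s_k$, a Brownian motion with drift $z^\circ_{k+1}$ on $[s_k,s_{k+1})$. Here $z_{k+1}$ is the same function of the past as in a rollout. Both drifts are bounded. By Girsanov's theorem and (8), the joint laws of context and path satisfy

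$$\mathrm{KL}(\text{data}\,\|\,\text{sampler})=\frac12\sum_{k<K}\int_{s_k}^{s_{k+1}}\mathbb E\|z_{k+1}^\circ-\mu(s)^\circ\|^2\,ds\le\frac{S\mathcal E}2 .$$

Pinsker's inequality bounds their total variation distance by $\frac12\sqrt{S\mathcal E}$. Under the data law, thresholding $y_K$ fails to return $X$ with probability at most $ne^{-S/8}$. ∎

**Parameters.** To obtain error $1/p$, take $S=\lceil8\ln(2np)\rceil$ and $\delta=1/(3Sp^2)$. Given $G\ge1$, let $\eta$ be the largest power of two not exceeding $\delta/G^2$. Then require

$$\varepsilon\le\eta\delta,\qquad N2^{-b}\le\eta\delta,\qquad4N/K\le\eta\delta.\tag{9}$$

These choices give $\mathcal E\le3\delta$ and $\mathrm{err}(u)\le1/p$.

### A.2 Stochastic Gradient Descent

A family has *table certificates* if, for every polynomial $S$ and inverse polynomial $\delta$, there are polynomial $G,a_{\max}$ and $b_0=O(\log m)$ with the following property. For each task and each $b\ge b_0$, some table $\theta^D$ with entries in $[-G,G]$ makes $u_{\theta^D}-z$ a $(G,\delta)$-certificate at every level in $[0,S]$. We allow the auxiliary labels and the wiring, but not $N$, to depend on $\delta$.

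**Lemma 1.** *A family with table certificates is learned by one layer.*

*Proof.* Choose $S,\delta,\eta,b,K$ as in (9), with $b\ge b_0$. This is possible because $G$ does not depend on $b$ or $K$. Let $P$ be the number of parameters and $\Theta=[-1,1]^P$. Then $\theta^*=\eta\theta^D$ lies in $\Theta$, and $u_{\theta^*}$ is the model $f$ of Theorem 1.

Run $T$ updates. At update $j$, round the entries of $\theta_j$ to dyadic numbers within $T^{-1/2}$, obtaining $\bar\theta_j\in\Theta$. Generate a fresh rollout with $u_{\bar\theta_j}$, and let $\ell_j(\theta)$ be the average squared loss of $u_\theta$ on that frozen rollout.

Let $\Lambda_0$ be a polynomial bound on $\sum_c\|L_c\|_{\rm op}$. The map $\theta\mapsto u_\theta-z$ is linear with norm at most $\Lambda_0$. Thus $\ell_j$ is convex, and on $\Theta$ its gradient has norm at most

$$\Lambda_1=2\Lambda_0(\sqrt N+\Lambda_0\sqrt P).$$

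Set $\theta_{j+1}=\mathrm{proj}_\Theta(\theta_j-\alpha\nabla\ell_j(\theta_j))$ with $\alpha=\sqrt{P/T}/\Lambda_1$. As in Zinkevich (2003), convexity gives

$$\|\theta_{j+1}-\theta^*\|^2\le\|\theta_j-\theta^*\|^2-2\alpha\big(\ell_j(\theta_j)-\ell_j(\theta^*)\big)+\alpha^2\Lambda_1^2 .$$

Summing over $j$ and accounting for the rounding,

$$\frac1T\sum_j\big(\ell_j(\bar\theta_j)-\ell_j(\theta^*)\big)\le2\Lambda_1\sqrt{P/T}.$$

Each rollout uses fresh randomness. Therefore $u=u_{\bar\theta_j}$, for a uniformly random $j$, satisfies

$$\mathbb E[\mathcal J(u;u)-\mathcal J(f;u)]\le2\Lambda_1\sqrt{P/T}.$$

A polynomial $T$ makes this at most $\eta\delta$. Apply Theorem 1 to each realization of $u$, with $\varepsilon$ equal to its own loss difference. The error bound is concave in $\varepsilon$, so Jensen's inequality completes the proof. ∎

### A.3 Certificates from Convex Energies

An *energy* is a function of the form

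$$F(z)=\sum_c\Psi_{\tau_c}(L_cz;a_c)+\text{a term independent of }z.$$

Each $\Psi_\tau$ is defined on a box with integer endpoints that contains all its possible inputs. It is convex in its first argument and jointly $\Lambda$-Lipschitz.

**Lemma 2.** *Suppose that for every $\delta$ and integer $a_{\max}$, each task has an energy with $\Lambda\le\mathrm{poly}(m,1/\delta,a_{\max})$ and the following property. At every level, whenever $\|a\|_\infty\le a_{\max}$,*

$$F(z)-F(\mu)\ge\|z^\circ-\mu^\circ\|^2-\zeta\qquad\text{for all }z\in[0,1]^N,\tag{10}$$

*where $\zeta\ge0$ does not depend on $z$ and $\mathbb E\zeta\le\delta/3$. Then the family has table certificates.*

*Proof.* In each table cell, store minus a subgradient of $\Psi_\tau$ in its first argument at the cell's grid point, chosen with norm at most $\Lambda$. The resulting field $D$ has norm at most $G=\Lambda\Lambda_0$, where we take $\Lambda_0\ge1$.

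Suppose that $\|a\|_\infty\le a_{\max}$. For each factor, apply the subgradient inequality between $\lfloor L_cz\rfloor_b$ and $L_c\mu$. Undoing the rounding of $L_cz$ and $a_c$ costs $O(\Lambda2^{-b})$ per factor. So for all $b$ above a logarithmic threshold,

$$\langle D,\mu-z\rangle\ge F(z)-F(\mu)-\delta/3.$$

By (10), this event contributes at most $2\delta/3$ to (4).

Take $a_{\max}=\lceil S+t\sqrt S\rceil$. The complementary event has probability at most $2ne^{-t^2/2}$, and on it the bracket in (4) is at most $n+G\sqrt N$. Since $G$ is polynomial in $t$, a polynomial $t$ makes this contribution at most $\delta/3$. ∎

## B Proof of Theorem 2

By Lemmas 1 and 2, it suffices to construct an energy satisfying (10) for each family. Throughout, $\mu$ is the posterior mean under the tilt $a$, and $a$ is padded with zeros on the auxiliary coordinates.

### B.1 Dynamic Programs

Let $Q$ be the convex hull of the indicator vectors of derivations from $v_0$. For each node $v$, define

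$$z_v=\sum_{e:\,\mathrm{hd}(e)=v}z_e,\qquad\rho_v(z)=z_v-\mathbf 1\{v=v_0\}-\sum_{e:\,v\in\mathrm{ch}(e)}z_e .$$

All $\rho_v$ vanish on $Q$.

**The wiring.** Each rule $e$ has a factor that carries its type and reads $z_e$, $z_{\mathrm{hd}(e)}$ and $a_e$. Each node has a factor that reads the linear part of $\rho_v$, and whose type says whether the node is the root.

**Distance to feasibility.** Given $z\in[0,1]^N$, let $\pi_e=z_e/z_{\mathrm{hd}(e)}$, using the uniform distribution on rules at nodes with $z_v=0$. Grow a derivation from $v$ by choosing rules according to $\pi$, and let $g^v\in[0,1]^N$ be its mean indicator vector. Write $\nu_z$ for the law of this derivation when $v=v_0$.

The node totals satisfy

$$z_v=\mathbf 1\{v=v_0\}+\rho_v+\sum_{e:\,v\in\mathrm{ch}(e)}\pi_ez_{\mathrm{hd}(e)}.$$

This linear system is triangular by acyclicity. Its solution for a unit source at $v$ is the vector of visit probabilities from $v$. Hence $z=g^{v_0}+\sum_v\rho_vg^v$. In particular, $\nu_z$ has mean $z$ when $z\in Q$. In general,

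$$V(z):=\sqrt N\sum_v|\rho_v(z)|\ \ge\ \mathrm{dist}(z,Q).\tag{11}$$

**Entropy on the feasible set.** For $z\in Q$, the negative entropy of $\nu_z$ is $\sum_ez_e\log(z_e/z_{\mathrm{hd}(e)})$, where terms with $z_e=0$ vanish. Define

$$F_0(z)=\sum_ez_e\log\frac{z_e}{z_{\mathrm{hd}(e)}}-\langle\beta+a,z\rangle .$$

Let $\mathcal Z_v$ be the total tilted weight of the derivations from $v$. By (1), the posterior chooses rule $e$ at its head with probability

$$e^{\beta_e+a_e}\prod_{v\in\mathrm{ch}(e)}\mathcal Z_v\Big/\mathcal Z_{\mathrm{hd}(e)}.$$

So the posterior equals $\nu_\mu$, and $\mathrm{KL}(\nu_z\|\nu_\mu)=F_0(z)+\log\mathcal Z_{v_0}$. Each $|z_e-\mu_e|$ is at most the total variation distance between these laws. Pinsker's inequality therefore gives

$$F_0(z)-F_0(\mu)=\mathrm{KL}(\nu_z\|\nu_\mu)\ge\frac2N\|z-\mu\|^2\qquad(z\in Q).\tag{12}$$

**Smoothing.** For $0<\kappa<1$, form $F_\kappa$ by replacing each term $x\log(x/x')$ of $F_0$ with

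$$(x+\kappa)\log\frac{x+\kappa}{x'+\kappa}.$$

This function is jointly convex and $\mathrm{poly}(N,1/\kappa)$-Lipschitz on $[0,N]^2$.

For $0\le x\le x'\le1$, the replacement changes the term by $O(\sqrt\kappa)$. Indeed, $x\log x$ changes by $O(\kappa(1+\log(1/\kappa)))$, and $x\log x'$ changes by at most $\kappa|\log(x'+\kappa)|+\kappa$. Thus $|F_\kappa-F_0|=O(N\sqrt\kappa)$ on $Q$.

**The energy.** Let $\Lambda_2$ be a polynomial bound on the Lipschitz constant of $F_\kappa$ on the cube, valid for $\|a\|_\infty\le a_{\max}$. Set

$$F=NF_\kappa+(N\Lambda_2+2\sqrt N)\,V.\tag{13}$$

Let $\hat z$ be the point of $Q$ nearest to $z$. Using (11), (12), $V(\mu)=0$ and $\|z-\hat z\|\le\sqrt N$,

$$\begin{aligned}F(z)-F(\mu)&\ge N\big(F_\kappa(\hat z)-F_\kappa(\mu)\big)+2\sqrt N\|z-\hat z\|\\&\ge2\|\hat z-\mu\|^2+2\|z-\hat z\|^2-O(N^2\sqrt\kappa)\\&\ge\|z-\mu\|^2-O(N^2\sqrt\kappa).\end{aligned}$$

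An inverse-polynomial $\kappa$ gives (10), which proves part (a). ∎

### B.2 Shortest Paths

Let $v_0$ be the source and $v_1$ the target. Regard each arc as a rule whose head node is the vertex it leaves. The arcs that lie on shortest paths then form a dynamic program, in which an arc's child is the vertex it enters, unless that vertex is $v_1$. Let $Q$ be the convex hull of the shortest paths.

The model does not know which arcs belong to this program. However, all other coordinates vanish on $Q$. So (12) and the smoothing estimate still hold when $F_0$ and $F_\kappa$ are summed over all arcs, with $\beta=0$. It remains to replace (11) by a local function that vanishes on $Q$ and dominates the distance to $Q$.

**The penalty.** Let $d(v)$ be the distance from $v_0$ to $v$, capped at $N$. Write $\mathrm{out}_z(v)$ and $\mathrm{in}_z(v)$ for the mass leaving and entering $v$, and put

$$\rho_v=\mathrm{out}_z(v)-\mathrm{in}_z(v)-\mathbf 1\{v=v_0\}+\mathbf 1\{v=v_1\},$$

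$$\mathrm{gap}(z)=\sum_ez_e-d(v_1)+(N+1)\|\rho\|_1 .$$

The gap vanishes on $Q$. Its only non-local term is $d(v_1)$, which does not depend on $z$. We use the wiring of Appendix B.1 with this $\rho_v$, and with types marking the source and target.

For an arc $e=(v,v')$, the reduced cost $c_e=1+d(v)-d(v')$ is a nonnegative integer. Call $e$ *tight* if $c_e=0$. The tight arcs form an acyclic graph whose $v_0$–$v_1$ paths are exactly the shortest paths.

Let $\chi$ be the mass of $z$ on non-tight arcs. Then

$$\chi\le\sum_ec_ez_e=\sum_ez_e-d(v_1)+\sum_vd(v)\rho_v ,$$

so $\chi+\|\rho\|_1\le\mathrm{gap}(z)$. Deleting this mass gives a vector $z'$ whose residual satisfies $\|\rho'\|_1\le\|\rho\|_1+2\chi\le2\,\mathrm{gap}(z)$.

**Flow decomposition.** Decompose $z'$ into weighted paths that run from vertices of positive net outflow to vertices of negative net outflow. The paths that do not run from $v_0$ to $v_1$ have total weight at most $\|\rho'\|_1$. Those that do have total weight within $\|\rho'\|_1$ of $1$. Every path has norm at most $\sqrt N$, so

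$$\mathrm{dist}(z,Q)\le\chi+2\sqrt N\|\rho'\|_1\le5\sqrt N\,\mathrm{gap}(z).$$

Using $V=5\sqrt N\,\mathrm{gap}$ in (13) proves part (b). ∎

### B.3 Determinants

For a basis $X$, let $C(X)\in\mathbb R^{n\times r}$ contain $A_X^{-1}$ in the rows indexed by $X$ and zeros elsewhere. Let $M^*$ be the posterior mean of $C(X)$. Let $U\ge1$ be a polynomial bound on both $\max|A_{ij}|$ and $\mathbb E\|C(X)\|_F^2$. For matrices, $\|\cdot\|_1$ denotes the entrywise norm.

Put $\omega_e=\exp(\beta_e+a_e)$ and $\alpha_{ef}=\omega_f/(\omega_e+\omega_f)$, so that $\alpha_{ef}+\alpha_{fe}=1$. For $x\in[0,1]^n$ and $M\in\mathbb R^{n\times r}$, define the residuals

$$R=AM-I,\qquad\sigma_e=x_e-(MA)_{ee},\qquad\rho_{ef}=\alpha_{ef}(MA)_{ef}-\alpha_{fe}(MA)_{fe}\quad(e\ne f).$$

**Lemma 3 (Weight-independent error bound).** *All residuals vanish at $(x,M)=(\mu^\circ,M^*)$. For every $(x,M)$,*

$$\|x-\mu^\circ\|^2\le2\|\sigma\|^2+2\|R\|_F^2+2U\|M-M^*\|_1\|\rho\|_1 .$$

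*Proof.* Let $H(X)=C(X)A$. Column $f$ of $H(X)$ expresses column $f$ of $A$ in the basis $X$. We have $AC(X)=I$ and $H_{ee}(X)=X_e$. Taking posterior means shows that $R$ and $\sigma$ vanish.

For $e\ne f$, the entry $H_{ef}(X)$ is nonzero exactly when $e\in X$, $f\notin X$, and $X'=X-e+f$ is a basis. In that case

$$H_{fe}(X')=\frac1{H_{ef}(X)},\qquad\det(A_{X'})^2=H_{ef}(X)^2\det(A_X)^2 .$$

The posterior probabilities therefore satisfy

$$\omega_e\Pr[X']\,H_{fe}(X')=\omega_f\Pr[X]\,H_{ef}(X).$$

The map $X\mapsto X'$ is a bijection from the bases with $H_{ef}\ne0$ to those with $H_{fe}\ne0$. Summing over $X$ shows that $\rho_{ef}$ vanishes.

Now take any $(x,M)$ and let $\Delta=(M-M^*)A$. Since $A(M-M^*)=R$, cyclicity of the trace gives

$$\sum_e\Delta_{ee}^2+\sum_{e\ne f}\Delta_{ef}\Delta_{fe}=\mathrm{tr}(\Delta^2)=\mathrm{tr}(R^2)\le\|R\|_F^2 .\tag{14}$$

We also have $\rho_{ef}=\alpha_{ef}\Delta_{ef}-\alpha_{fe}\Delta_{fe}$. If $\Delta_{ef}$ and $\Delta_{fe}$ have opposite signs, then $|\rho_{ef}|$ is a convex combination of their absolute values, and so is at least the smaller one. Every entry of $\Delta$ is at most $U\|M-M^*\|_1$ in absolute value. In all cases, then,

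$$-\Delta_{ef}\Delta_{fe}\le U\|M-M^*\|_1\,|\rho_{ef}|.$$

Substitute this into (14) and use $x_e-\mu_e=\sigma_e+\Delta_{ee}$. ∎

**Labels and wiring.** Let $B$ be an integer chosen below. Clip the entries of $C(X)$ to $[-B,B]$. The auxiliary labels are the positive and negative parts of the clipped entries, divided by $B$.

Write $z=(x,z^+,z^-)$ and $M(z)=B(z^+-z^-)$. There is one factor for each entry of $M$, $R$, $\sigma$ and $\rho$. The first three kinds read the corresponding linear form, with diagonal entries of $R$ given their own type. The factor for $\rho_{ef}$ reads $(MA)_{ef}$, $(MA)_{fe}$, $a_e$ and $a_f$, and its type records the types of $e$ and $f$.

**The energy.** Put $\mathrm{res}(z)=\|R\|_1+\|\sigma\|_1+\|\rho\|_1$. For $\lambda\ge1$, define

$$F(z)=(n+2U\lambda)\,\mathrm{res}(z)+\frac n\lambda\|M(z)\|_1 .$$

This is an energy, because $\alpha_{ef}$ is a logistic function of $\beta_f+a_f-\beta_e-a_e$ and hence Lipschitz in the tilt. We claim that

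$$\|x-\mu^\circ\|^2\le F(z)+\frac n\lambda\|M^*\|_1 .$$

The left side is at most $n$, so the claim is immediate if $\mathrm{res}(z)\ge1$ or $\|M(z)\|_1+\|M^*\|_1\ge\lambda$. Otherwise, Lemma 3 bounds the left side by $2U\lambda\,\mathrm{res}(z)$. Thus (10) holds with

$$\zeta=F(\mu)+\frac n\lambda\|M^*\|_1.$$

Clipping changes an entry $c$ by at most $c^2/B$, so $\mathbb E\|M(\mu)-M^*\|_1\le U/B$. The sum of residuals is $3nU$-Lipschitz in $M$ for the norm $\|\cdot\|_1$, and it vanishes at $(\mu^\circ,M^*)$. Both $\mathbb E\|M(\mu)\|_1$ and $\mathbb E\|M^*\|_1$ are at most $\mathbb E\|C(X)\|_1\le nU$. Hence

$$\mathbb E\zeta\le\frac{3nU^2(n+2U\lambda)}B+\frac{2n^2U}\lambda .$$

Choosing first $\lambda$ and then $B$ polynomially large gives $\mathbb E\zeta\le\delta/3$. This proves part (c). ∎

**The moment condition.** If $A$ is totally unimodular, every entry of $A_X^{-1}$ lies in $\{0,\pm1\}$. If $\beta=0$, Cramer's rule and the Cauchy–Binet formula give the standard bound

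$$\mathbb E\big[\|A_X^{-1}\|_F^2\mid w\big]\le\frac{\sum_{|X|=r}\|\mathrm{adj}\,A_X\|_F^2}{\det(AA^\top)}=(n-r+1)\,\mathrm{tr}\big((AA^\top)^{-1}\big).$$

These are the two cases listed in §3.2.

## C Proof of Theorem 3

After scaling and shifting, assume that all cost functions take integer values in $[0,c_{\max}]$.

A *symmetric fractional polymorphism of arity $\ell$* is a random map $g:\Sigma^\ell\to\Sigma$, invariant under permutations of its arguments, such that

$$\mathbb E_g\,\phi\big(g(x^1,\dots,x^\ell)\big)\le\frac1\ell\sum_i\phi(x^i)\tag{15}$$

for all $\phi\in\Gamma$ and all tuples $x^1,\dots,x^\ell$. Here $g$ acts coordinatewise. A finite-valued language that has one of arity two has one of every arity $\ell\ge2$ (Kolmogorov et al., 2015, Theorem 5).

### C.1 Tractable Languages

Write $z_v\in[0,1]^\Sigma$ for the block of variable $v$. Each term has a factor reading the blocks in its scope, and each variable has a factor reading its own block. Here $\mu=X$ at every level. Let $\mathrm{opt}$ be the minimum cost.

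**The relaxation.** For $\phi\in\Gamma$ of arity $k$, define

$$\hat\phi(z_1,\dots,z_k)=\min_\nu\Big[\mathbb E_\nu\phi+c_{\max}\sum_j\|\nu_j-z_j\|_1\Big],$$

where $\nu$ ranges over distributions on $\Sigma^k$ and $\nu_j$ is its $j$th marginal. This function is convex and Lipschitz. Let $F(z)$ be the sum of $\hat\phi$ over the terms of the instance. Point masses show that $F(X)\le\mathrm{opt}$.

**The rounding.** First suppose that $z$ lies on the $b$-bit grid. For each possible block $z_v$, fix a rational probability vector $\pi(z_v)$ nearest to it in $\ell_1$. For every $\nu$,

$$\|\nu_j-\pi(z_j)\|_1\le2\|\nu_j-z_j\|_1.$$

We can therefore change the $j$th marginal of $\nu$ to $\pi(z_j)$ by altering coordinate $j$ with probability at most $\|\nu_j-z_j\|_1$. So some distribution with marginals $\pi(z_1),\dots,\pi(z_k)$ has expected cost at most $\hat\phi(z_1,\dots,z_k)$. Take it to be an optimal vertex of the polytope of such distributions, which is rational.

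Let $\ell\ge2$ be a common denominator for these finitely many distributions and probability vectors. Draw $g$ as in (15). Assign to each variable $v$ the value of $g$ on the multiset with multiplicities $\ell\,\pi(z_v)$. By symmetry and (15), this assignment has expected cost at most $F(z)$.

Costs are integers and the minimizer is unique. The assignment therefore differs from the minimizer with probability at most $F(z)-\mathrm{opt}$. Let $\bar x(z)$ be its expected one-hot encoding. Then $\bar x(z)_v$ depends only on $z_v$, and

$$\|\bar x(z)-X\|_1\le N\big(F(z)-\mathrm{opt}\big).$$

**The certificate.** Let $\partial F(z)$ be a sum of bounded subgradients of the terms, and put

$$D(z)=-N\,\partial F(z)+\bar x(z)-z.$$

This field has the form required by (3), and its bound $G$ is polynomial and independent of $b$. It satisfies

$$\langle D(z),X-z\rangle\ge N\big(F(z)-F(X)\big)+\|X-z\|^2-\|\bar x(z)-X\|_1\ge\|X-z\|^2 .$$

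For $z$ off the grid, the layer evaluates $D(\lfloor z\rfloor_b)$, which loses at most $(2N+G\sqrt N)2^{-b}$ in this inequality. So the family has table certificates, and Lemma 1 applies. ∎

### C.2 Hard Languages

If $\Gamma$ is not tractable, minimization is NP-hard by a reduction from Max-Cut (Thapper and Živný, 2016). That reduction needs only polynomially bounded weights, which we write as repeated terms.

Suppose that a learner as in the theorem exists. Fixing its samples and all random choices gives, for every distribution on uniquely solvable instances of a given size, a circuit of fixed polynomial size that succeeds with probability at least $2/3$. By minimax, some distribution on such circuits succeeds with probability at least $2/3$ on every such instance. Take polynomially many independent draws and return the cheapest output. By a union bound, some choice of draws solves all uniquely solvable instances of that size.

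We remove the uniqueness promise by isolation (Mulmuley et al., 1987). Let $\phi_0\in\Gamma$ be an injective unary function. Given an instance with $t$ variables, put $J=2t|\Sigma|$. Repeat the instance $tJc_{\max}+1$ times, and add $j_v$ copies of $\phi_0(x_v)$ for each variable, with the $j_v$ independent and uniform in $\{1,\dots,J\}$. Every minimizer of the new instance minimizes the original one.

Fix all weights except $j_v$. The best costs for the possible labels of $v$ are lines in $j_v$ with distinct slopes. Their lower envelope has fewer than $|\Sigma|$ breakpoints. A union bound over $v$ shows that the minimizer is unique with probability at least $1/2$. Repeating this experiment and hardwiring the random choices gives $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

## D Proofs of the Converse Results

### D.1 Proof of Theorem 4

Fix a level and write $\mu=\mu(s)$. A state is conditionally independent of $\Phi$ given $(w,y(s))$. Differences of squared losses are therefore unchanged when $\Phi$ is replaced by $\mu$.

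**Certifiable tasks are trap-free.** Let $D$ be a $(G,1/(2p))$-certificate, and let $Z$ have error at least $1/p$. Choose a power of two $\eta$ between $1/(4pG^2)$ and $1/(2pG^2)$. As in (6), replacing $Z$ by $Z+\eta D$ lowers the loss by at least

$$\frac\eta p-\eta^2G^2\ge\frac\eta{2p}.$$

Reading $Z$ to $O(\log m)$ bits preserves half of this gain. The resulting circuit has polynomial size and depth $d+O(1)$.

**Trap-free tasks are certifiable.** Apply trap-freeness with $4p$ in place of $p$, obtaining $q$. For a field $D$ and a state $Z$, define the payoff

$$\mathcal P(D,Z)=\mathbb E\big[\|\mu^\circ-Z^\circ\|^2-\langle D,\mu-Z\rangle\big].$$

Choose $b=O(\log m)$ with $N2^{-b}\le1/(4q)$. Let $\mathcal D$ be the finite set consisting of the zero field and the fields

$$D_f=4qn\,(f-\lfloor z\rfloor_b),\qquad f\in\mathcal C(d,q).$$

If $Z$ has error below $1/(4p)$, then $\mathcal P(0,Z)\le1/(4p)$. Otherwise some $f$ lowers the loss by $1/q$, and expanding the square gives $\mathbb E\langle f-Z,\mu-Z\rangle\ge1/(2q)$. Then $\mathbb E\langle D_f,\mu-Z\rangle\ge n$, so $\mathcal P(D_f,Z)\le0$. Every state thus has a response in $\mathcal D$ with payoff at most $1/(4p)$.

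States may be randomized, so their payoff vectors form a convex subset of $\mathbb R^{\mathcal D}$. This set misses the open orthant in which all coordinates exceed $1/(4p)$. A separating hyperplane gives a convex combination $\bar D$ of $\mathcal D$ with $\mathcal P(\bar D,Z)\le1/(4p)$ for every state $Z$.

The supremum in (4) can be taken over rational $z$, so near-maximizers can be selected measurably and used as states. Hence $\bar D$ satisfies (4) with $\delta=1/(4p)$.

The fields in $\mathcal D$ are polynomially bounded and read polynomially many bits. By Hoeffding's inequality and a union bound over their inputs, an average of polynomially many of them is within $1/(2pN)$ of $\bar D$ in every coordinate on every input. We take their number to be a power of two. This average satisfies (4) with $\delta=1/p$, and it has polynomial size and depth $d+O(1)$.

**Stable models.** Choose parameters as in (9), with a certificate $D_k$ at each level $s_k$. On $b$-bit scratchpads, the maps $z+\eta D_k$ have constant depth and polynomial size. For a suitable depth and size they belong to the class, and Theorem 1 applies. ∎

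### D.2 Proof of Proposition 1

**Decision tasks.** By Theorem 4, there is a $\mathsf{TC}^0$ certificate at level $0$ for any inverse-polynomial $\delta$. Evaluate it at $z=\frac12\mathbf 1$, and accept when the sum of its coordinates is positive.

On a wrong answer, $\langle D,\mu-z\rangle\le0$, so the supremum in (4) is at least $n/4$. That supremum is always nonnegative, as $z=\mu$ shows. By Markov's inequality, the error probability is at most $4\delta$.

**Models without feedback.** We use the line-tracing task of Zhang et al. (2026), with $w=(g_1,\dots,g_m)$ uniform in $A_5^m$. The nodes are pairs $(i,j)$ with $0\le i\le m$ and $1\le j\le5$, and the root is $(0,1)$. Node $(i,j)$ has a single rule, whose child is $(i+1,g_{i+1}(j))$ when $i<m$. The five childless rules form $X$, which therefore encodes $g_m\cdots g_1(1)$.

Suppose that the average error is at most $10^{-4}/S$ for all large $m$. At least a $1/(100S)$ fraction of the levels satisfy $s_k\le1/100$, so one of them has error at most $1/100$. At that level, the largest coordinate of $u^\circ$ identifies $X$ with probability at least $0.98$.

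Replacing $y_k$ by $\mathcal N(0,s_kI)$ noise changes its law by at most $\sqrt{s_k}/2\le0.05$ in total variation. Fixing the noise gives a $\mathsf{TC}^0$ circuit that is correct on at least $93\%$ of words.

Finally, apply the randomization of Kilian (1988). Replace $g_i$ by $r_ig_ir_{i-1}^{-1}$, where $r_0$ is the identity and $r_1,\dots,r_m$ are independent and uniform in $A_5$. The new word is uniform, and applying $r_m^{-1}$ to its endpoint recovers the original endpoint. A majority vote with hardwired randomness then computes the endpoint of every word in $\mathsf{TC}^0$.

Prepending a fixed permutation gives the endpoint from any starting row, and hence the whole product. This problem is $\mathsf{NC}^1$-complete (Barrington, 1989), which contradicts $\mathsf{TC}^0\ne\mathsf{NC}^1$. ∎
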